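# The Second Order Term of the Output Variance Curve Along a Line of Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the y-intercept of the linear asymptote of the output variance curve after $n$ stationary queues in series. For identical exponential servers with load $\rho<1$, fed by any stationary finite-phase MAP (Markovian Arrival Process), we show that the y-intercept divided by $n^{2/3}$ converges to $\beta(\sigma)\rho^{4/3}/(1-\rho)^2$. Here $\sigma^2$ is the asymptotic variance-to-mean ratio of the input, and $\beta(\sigma)$ is a functional of the Airy process with the same sign as $1-\sigma^2$. Thus the y-intercept diverges whenever $\sigma\ne1$, although the output converges to a Poisson process. This happens for the output of every M/M/1/K queue. For the output of a stable M/G/1 queue with all service moments finite, $\sigma=1$ and we obtain the bound $O(n^{1/3+\varepsilon})$.

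We also treat Poisson-fed lines of general servers with a common mean, positive variances and all moments finite. We prove that the linear asymptote exists, and we express the heavy traffic limit of its y-intercept through an exact formula for Brownian queues with unequal variances.

## 1 Introduction

The variability of a stationary counting process is commonly summarized by its variance curve $v(t)$, the variance of the count in $(0,t]$. For many queueing outputs,
$$v(t)=\bar v\,t+\bar b+o(1).$$
Hautphenne, Kerner, Nazarathy and Taylor [10] studied the y-intercept $\bar b$. They computed it for the M/M/1/K queue and, assuming that the asymptote exists, for the M/G/1 queue. In the latter case they found $(1-\rho)^2\bar b\to(c^4-1)/2$ as $\rho\uparrow1$, where $c^2$ is the squared coefficient of variation of the service times.

An output usually becomes the input of another queue. A stable queue whose content has finite variance does not change $\bar v$, so its whole effect on the asymptote lies in $\bar b$. This suggests a question that we have not found in the literature:

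> *What happens to the y-intercept as a stream passes through a long line of queues?*

Write $v_n(t)$ and $\bar b_n$ for the stationary variance curve and y-intercept after $n$ stations. For identical exponential servers, the output converges weakly to a Poisson process as $n\to\infty$ [15], and the Poisson y-intercept is zero. On the other hand, each queue adds fluctuations of its own, which suggests linear growth. Unless $\bar v$ equals the input rate, neither guess is right.

To describe the answer, let $\mathcal A$ be the Airy$_2$ process and $B$ an independent standard two-sided Brownian motion. Put
$$M_\sigma=\max_{x\in\mathbb R}\big\{\mathcal A(x)-x^2+\sqrt2\,\sigma B(x)\big\},\qquad 
\beta(\sigma)=2\operatorname{Var}(M_\sigma)-4\sigma^2\,\mathbb E|Z_\sigma|, \tag{1}$$
where $Z_\sigma$ is the location of the maximum. Our contributions are the following.

**Lines of exponential servers.** For a stationary MAP input with rate $\lambda$, and identical exponential servers with load $\rho<1$,
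$$\lim_{n\to\infty}\frac{\bar b_n}{n^{2/3}}=\beta(\sigma)\frac{\rho^{4/3}}{(1-\rho)^2},\qquad \sigma^2=\frac{\bar v}{\lambda}. \tag{2}$$
The limit is positive for $\sigma<1$ and negative for $\sigma>1$. The two outputs studied in [10] therefore behave differently downstream. An M/M/1/K output always gives growth of exact order $n^{2/3}$. An M/G/1 output with all service moments finite gives $\bar b_n=O(n^{1/3+\varepsilon})$.

**Lines of general servers.** Take Poisson input and $n$ stations whose service times have mean $1$, variances $c_k^2>0$ and all moments finite. Then $\bar b_n$ exists, and
$$\lim_{\rho\uparrow1}(1-\rho)^2\,\bar b_n=\sum_{k=1}^n(c_k^2-c_{k-1}^2)\,\mathbb E R_k,\qquad c_0=1. \tag{3}$$
Here $R_1\ge\dots\ge R_n>0$ are generalized residual busy periods of the limiting Brownian line. The case $n=1$ is the limit $(c^4-1)/2$ above.

Suresh and Whitt [21] observed by simulation that input variability can reappear behind several exponential stations. Whitt and You [23] found the heavy traffic variance curve of a single station. The law of $M_\sigma$ is due to Chhita, Ferrari and Spohn [3], who obtained it as a one-point limit for the exclusion process. That type of limit does not give (2), because the y-intercept is a second moment quantity in which $t\to\infty$ before $n\to\infty$.

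Section 3 uses an identity between covariances and coalescence probabilities, obtained by Gaussian integration by parts in the spirit of Gu and Quastel [7]. For identical stations such identities are known. See Rassoul-Agha, Shen, Zhang and Zheng [19] for Brownian polymers and last passage percolation, and Gu, Quastel and Xian [8] and Zhang [24] for the scaling limit. We claim no priority for that case, or for the sign of $\beta$, which is closely related to the formulas of [8, 24]. We prove a version in which every station has its own variance, as (3) requires.

Section 2 treats exponential servers. Section 3 treats Brownian lines, the sign of $\beta$ and general servers. Section 4 lists what remains open.

## 2 Lines of Exponential Servers

For a process $X$, write $X(s,t]=X(t)-X(s)$, also when $s>t$. Let $A$ be the input, and let $X_1,\dots,X_n$ be the potential service processes, all independent. The stationary outputs are given by $D_0=A$ and
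$$D_k(t)=\inf_{s\le t}\{D_{k-1}(s)+X_k(s,t]\}.$$
Iterating,
$$D_n(t)=\inf_{s\le t}\{A(s)+S(s,t)\},\qquad S(s,t)=\inf_{s=t_0\le\dots\le t_n=t}\ \sum_{k=1}^nX_k(t_{k-1},t_k]. \tag{4}$$
The total content of the line is $Q(t)=A(t)-D_n(t)$.

In the *exponential line*, the $X_k$ are Poisson processes of rate $1$ and the input has rate $\lambda=\rho\in(0,1)$. For later use we treat alongside it the *standard Brownian line*. There $X_k(t)=t+B_k(t)$, $A=\sigma B_0$ and $\lambda=0$, with independent standard two-sided Brownian motions $B_k$.

### 2.1 Some general results on y-intercepts

Throughout, $\|\cdot\|_p$ is the $L^p$ norm, and constants may change from line to line.

**Lemma 1.** *Let $\Xi$ be a non-negative non-decreasing process with $\|\Xi(T)\|_p\le C_p\sqrt T$ for all $p,T\ge1$. For $a>0$, each moment of $\sup_{T\ge0}\{\Xi(T)-aT\}$ is bounded in terms of $a$ and the constants $C_p$.*

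**Proof.** The supremum is at most $\Xi(1)+\sum_{j\ge0}(\Xi(2^{j+1})-a2^j)_+$. Since $(\xi-b)_+\le\xi^3/b^2$, the $j$th term has $L^p$ norm $O(2^{-j/2})$. ∎

The next lemma lets us interchange $t\to\infty$ with other limits. Consider a system with input $A$ of rate $\lambda$, content $Q$, and output $D(0,t]=A(0,t]+Q(0)-Q(t)$. Assume that $Q$ and the increments of $A$ are jointly stationary and mixing. This holds for all our models, since they are driven by independent mixing processes.

Put $\tilde A(t)=A(t)-\lambda t$. Given constants $u,q$ and $H,L>0$, define
$$W(x)=\frac{\tilde A(-u-xL,-u]}{H},\qquad M=\frac{Q(0)-\tilde A(-u,0]-q}{H},$$
$$I(y)=2\operatorname{Var}(M)-2\operatorname{Cov}\big(M,\,W(y)+W(-y)\big).$$

**Lemma 2.** *Consider a family of such systems. Suppose there are random variables $M^T$, $T\ge1$, such that for every $p\ge1$, uniformly over the family,*

*(i) $\|M^T\|_p\le C_p$, $\ \|M-M^T\|_2\le C_pT^{-p}$, and $\|W(x)\|_p\le C_p(1+|x|)^{1/2}$;*

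*(ii) $|\operatorname{Cov}(M^T,W(\pm y)-W(\pm2T))|\le C_pT^{-p}$ for $2T\le y\le4T$.*

*Then $I(y)$ has a limit $I(\infty)$, with $|I(y)-I(\infty)|\le C_py^{-p}$ for $y\ge2$ uniformly over the family, and*
$$\lim_{t\to\infty}\big\{\operatorname{Var}D(0,t]-\operatorname{Var}A(0,t]\big\}=H^2I(\infty).$$
*Suppose further that, along a sequence of systems, $(M^T,W(y),W(-y))\Rightarrow(M_*^T,W_*(y),W_*(-y))$ for all $T$ and $y$, and that $M_*^T\to M_*$ almost surely as $T\to\infty$. Then $I(\infty)\to I_*(\infty)$, where $I_*$ is formed from $M_*$ and $W_*$.*

**Proof.** Let $M(t)$ be $M$ shifted in time by $t$. Then
$$D(0,t]-\lambda t=\tilde A(-u,t-u]+H\big(M-M(t)\big).$$
Taking variances and using stationarity,
$$\operatorname{Var}D(0,t]-\operatorname{Var}A(0,t]=H^2I(t/L)-2H^2\operatorname{Cov}(M,M(t)). \tag{5}$$
The last term tends to zero by mixing.

For $2T\le y\le 4T$, replacing $M$ by $M^T$ gives $|I(y)-I(2T)|\le C_pT^{1/2-p}$. Summing over dyadic intervals proves the first two assertions.

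For the last assertion, the uniform truncation bound gives $(M,W(y),W(-y))\Rightarrow(M_*,W_*(y),W_*(-y))$. These variables are bounded in $L^4$, so $I(y)\to I_*(y)$ for each $y$. The uniform bound on $I(y)-I(\infty)$ completes the proof. ∎

### 2.2 Exponential lines: Estimates for the service capacity

We use the following constants.

| | $u$ | $q$ | $H$ | $L$ |
|---|---|---|---|---|
| Exponential line | $n/(1-\rho)^2$ | $n\rho/(1-\rho)$ | $\rho^{2/3}n^{1/3}/(1-\rho)$ | $2H^2/\rho$ |
| Standard Brownian line | $n$ | $n$ | $n^{1/3}$ | $2n^{2/3}$ |

For $r=u+xL\ge0$, set
$$Y(x)=\frac{\lambda r-S(-r,0)-q}{H},$$
and set $Y(x)=-\infty$ if $r<0$. By (4),
$$M=\sup_x\{Y(x)+W(x)\}.$$

Reversing time identifies $r\mapsto S(-r,0)$ in law. In the Brownian line it is $r-\mathcal B_n(r)$, where $\mathcal B_n$ is Brownian last passage percolation across $n$ motions. In the exponential line it is, apart from its values at jumps, the departure count of an initially empty line with unlimited supply. The $m$th such departure occurs at $\mathcal G(m,n)$, the last passage time through an $m\times n$ array of independent mean one exponentials.

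Let $g(m)=(\sqrt m+\sqrt n)^2$ and $m_n=\rho u-q=\rho^2u$, so that $g(m_n)=u$. We use two known results.

* By [4, Theorem 1.1 and Corollary 1.4], the processes
$$\frac{\rho}{H}\Big(\mathcal G(\lfloor m_n+\rho Lx\rfloor,n)-u-Lx\Big),\qquad n^{1/6}\Big(\mathcal B_n(1+2xn^{-1/3})-2\sqrt n-2xn^{1/6}\Big) \tag{6}$$
both converge in law to $\mathcal A(x)-x^2$, uniformly on compact sets.

* The variables $\mathcal G(m,n)$ and $\mathcal B_n(1)$ are distributed as the largest eigenvalues of the Laguerre and Gaussian unitary ensembles [11, 1]. Hence, by [14, Theorems 1 and 2], for $0<\varepsilon\le1$,
$$\mathbb P\big(\mathcal G(m,n)\le(1-\varepsilon)g(m)\big)\le Ce^{-mn\varepsilon^3/C},\qquad \mathbb P\big(\mathcal B_n(1)\le2(1-\varepsilon)\sqrt n\big)\le Ce^{-n^2\varepsilon^3/C}. \tag{7}$$

**Lemma 3.** *In both lines, $Y(x)\Rightarrow\mathcal A(x)-x^2$ uniformly on compact sets. For some $a>0$, the variables $Y(0)$ and $U=\sup_x\{Y(x)+a|x|\}$ are bounded in every $L^p$, uniformly in $n$.*

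**Proof.** *Convergence.* In the Brownian line, $Y$ has the law of the second process in (6). In the exponential line, take an integer $m=m_n+\rho Lx'$. The point $r=\mathcal G(m,n)$ corresponds to $x=x'+O_{\mathbb P}(H/L)$. At that point $Y$ equals the first process in (6) at $x'$, up to $1/H$. Between consecutive such points, $Y$ increases and then drops by $1/H$. Since $H/L\to0$, the convergence follows.

*Upper bound.* We use exponential moments of a product form system, an idea related to [6]. Let $\theta=a/H$, $\varepsilon=\pm aH/L$ and $\ell=\lambda+\varepsilon$.

Feed the exponential line with an independent Poisson stream of rate $\alpha$, where $\alpha(e^\theta-1)=\theta\ell$. If $a$ is small, then $\alpha$ and $\alpha e^\theta$ stay in a compact subset of $(0,1)$ for all $n$. The content of this line is a sum of $n$ independent geometric variables. For every $r$, it is at least the number of arrivals in $(-r,0]$ minus $S(-r,0)$. Conditioning on the services therefore gives
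$$\mathbb E\sup_re^{\theta(\ell r-S(-r,0))}\le\Big(\frac{1-\alpha}{1-\alpha e^\theta}\Big)^n=\exp\Big(\frac{n\theta\ell}{1-\ell}+O(n\theta^3)\Big).$$

In the Brownian line, use a unit variance Brownian input with drift $\alpha=\ell-\theta/2$. The content is then a sum of $n$ independent exponentials of rate $1-\alpha$ [17]. The bound becomes
$$\Big(\frac{1-\alpha}{1-\alpha-\theta}\Big)^n=\exp\Big(\frac{n\theta}{1-\ell}+O(n\theta^3)\Big).$$

In both cases the exponent is $\theta(q+\varepsilon u)+O(n\theta^3+n\theta\varepsilon^2)$, and the error term is $O(1)$. Moreover,
$$\theta\big(\ell r-S(-r,0)\big)-\theta(q+\varepsilon u)=a\big(Y(x)\pm ax\big).$$
Using both signs, we obtain $\mathbb Ee^{aU}\le C$.

*Lower bound.* Let $0<y\le n^{2/3}$. In the exponential line, $Y(0)<-y$ implies $\mathcal G(m,n)\le u$ for $m=\lfloor m_n+yH\rfloor+1$. This $m$ is of order $n$, and $g(m)\ge u+yH$ because $g'\ge1$. So (7) gives
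$$\mathbb P(Y(0)<-y)\le Ce^{-y^3/C}.$$
In the Brownian line this follows directly from (7).

The bound $S(-u,0)\le X_1(-u,0]$ shows that the negative part of $Y(0)$ has $L^p$ norm $O(n)$. By Cauchy–Schwarz, the event $Y(0)<-n^{2/3}$ therefore contributes a bounded amount to each moment. Since $Y(0)\le U$, the lemma follows. ∎

### 2.3 Exponential lines: MAP input

Let $A$ be a stationary MAP. Its phase process $\varphi$ has a finite irreducible generator $\Lambda$, and its event intensity matrix is $\Lambda_1$. Its variance curve has a linear asymptote [10, Section 2], whose slope we denote by $\bar v$.

**Proposition 4.** *For the exponential line with stationary MAP input and $\rho<1$, we have $v_n(t)=\bar vt+\bar b_n+o(1)$ for every $n$, and*
$$\lim_{n\to\infty}\frac{\bar b_n}{n^{2/3}}=\beta(\sigma)\frac{\rho^{4/3}}{(1-\rho)^2},\qquad\sigma^2=\frac{\bar v}{\lambda}.$$
*For the standard Brownian line, $v_n(t)=\sigma^2t+\bar b_n+o(1)$ and $\bar b_n/n^{2/3}\to\beta(\sigma)$.*

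**Proof.** Let $\boldsymbol\pi$ be the stationary phase distribution, let $\Lambda^\sharp=\int_0^\infty(e^{\Lambda t}-\mathbf 1\boldsymbol\pi)\,dt$, and put $w=\Lambda^\sharp\Lambda_1\mathbf 1$. Then $\Lambda w=\lambda\mathbf 1-\Lambda_1\mathbf 1$, so $\tilde A(t)+w(\varphi(t))$ is a martingale. Its jumps are bounded and occur at a bounded rate. The Burkholder–Davis–Gundy inequality, the martingale central limit theorem and stationarity give
$$\Big\|\sup_{|x|\le T}|W(x)|\Big\|_p\le C_p\sqrt T\quad(T\ge1),\qquad W\Rightarrow\sqrt2\,\sigma B.$$
Both statements are immediate for Brownian input.

By Lemmas 1 and 3, the variable
$$\Theta=U-Y(0)+\sup_x\{W(x)-a|x|/2\}$$
is bounded in every $L^p$, uniformly in $n$. By its definition,
$$Y(x)+W(x)\le Y(0)+\Theta-a|x|/2. \tag{8}$$
Take $M^T=\sup_{|x|\le T}\{Y(x)+W(x)\}$. Then
$$Y(0)\le M^T\le Y(0)+\Theta,\qquad 0\le M-M^T\le(\Theta-aT/2)_+ .$$
This proves condition (i) of Lemma 2.

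For condition (ii), note that $\mathbb E[M^T\mid A]$ depends only on the input in $[-u-TL,-u+TL]$. The increment $W(\pm y)-W(\pm2T)$ comes from an interval at distance $TL$ from this one. Condition on the phases at the two ends of the gap. Exponential ergodicity of $\varphi$ bounds the covariance by $Ce^{-\eta TL}\sqrt T$, for some $\eta>0$. For Brownian input the covariance is zero.

Thus $\bar b_n$ exists and equals the y-intercept of the input plus $H^2I(\infty)$. Since $Y$ and $W$ are independent, the last part of Lemma 2 applies with $M_*=M_\sigma$ and $W_*=\sqrt2\sigma B$.

It remains to identify $I_*(\infty)$, which is immediate for $\sigma=0$. A continuous Gaussian process on a $\sigma$-compact metric space, with non-degenerate increments between distinct points, almost surely has at most one maximizer [13, Lemma 2.6]. Conditioning on $\mathcal A$ shows that $Z_\sigma$ is unique for $\sigma>0$. As in [18], differentiating the Cameron–Martin formula in the direction $x\mapsto\min((\pm x)_+,y)$ gives
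$$\operatorname{Cov}\big(M_\sigma,W_*(\pm y)\big)=2\sigma^2\,\mathbb E\min\big((\pm Z_\sigma)_+,y\big).$$
Letting $y\to\infty$ yields $I_*(\infty)=\beta(\sigma)$. ∎

Proposition 9 below shows that $\beta(\sigma)>0$ for $\sigma<1$. This has the following consequence.

**Corollary 5.** *Feed the output of a stationary M/M/1/K queue into a stable line of identical exponential servers. Then $\bar b_n/n^{2/3}$ converges to a strictly positive constant.*

**Proof.** The input is a MAP. By [10, Section 2.2], $\bar v$ minus its rate is a positive multiple of $\sum_i\pi_im_{i,0}-m_{K,0}$, where $m_{i,0}$ is the mean passage time from $i$ to $0$. This is negative, since $m_{i,0}$ increases strictly in $i$. Hence $\sigma<1$. ∎

We note the following.

* The limit depends on the input only through its rate and $\bar v$. The input's own y-intercept is forgotten.
* For a balanced M/M/1/K queue, the formulas of [16, 10] give $\sigma^2=(2K+1)/(3K+3)$. This reduction of variance, known as the BRAVO effect, becomes a growing y-intercept downstream.

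### 2.4 Exponential lines: M/G/1 input

**Proposition 6.** *Feed the output of a stationary, stable M/G/1 queue with all service moments finite into the exponential line, with $\lambda=\rho<1$. Then $v_n(t)=\lambda t+\bar b_n+o(1)$, and $\bar b_n=O(n^{1/3+\varepsilon})$ for every $\varepsilon>0$.*

**Proof.** Let $A$ be the Poisson input of the M/G/1 queue, and let $Q_0$ be its content. Let $M$, $M^T$ and $I$ refer to the exponential line fed directly by $A$. By Burke's theorem, $I(\infty)=0$.

Use primes for the system of all $n+1$ stations, with the same $u,q,H,L$. The exponential stations receive $A-Q_0$, so
$$M'=\sup_x\big\{Y(x)+W(x)+Q_0(-u-xL)/H\big\}.$$
Define $M'^T$ by restricting to $|x|\le T$. The supremum of $Q_0$ over a unit interval has all moments. Hence, for all $p$ and $\varepsilon>0$,
$$\Big\|\sup_{|x|\le T}Q_0(-u-xL)\Big\|_p\le C_{p,\varepsilon}(TL)^\varepsilon. \tag{9}$$
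Taking $\varepsilon=1/2$, condition (i) follows as in Proposition 4.

For condition (ii), $M'^T$ is independent of the later increment $W(-y)-W(-2T)$. For the earlier increment, restart the M/G/1 queue empty at time $-u-2TL$. This replaces $M'^T$ by a variable between $M^T$ and $M'^T$ that is independent of $W(y)-W(2T)$. The replacement has no effect unless the stationary queue is busy throughout $[-u-2TL,-u-TL]$. That event has probability $O(T^{-p})$ for every $p$, because the busy period has all moments.

Lemma 2 now gives $\bar b_n=H^2\big(I'(\infty)-I(\infty)\big)$. For $T\ge2$, Lemma 2 and (9) give
$$|I'(\infty)-I(\infty)|\le C\sqrt T\,\|M'-M\|_2+C_pT^{-p}\le C\sqrt T\,(TL)^\varepsilon/H+C_pT^{1/2-p}.$$
Choose $T=n^\varepsilon$ with $\varepsilon<1$, and take $p$ large. Then $\bar b_n=O(n^{1/3+3\varepsilon})$. ∎

## 3 Lines of General Servers

We first study the Brownian line that arises in heavy traffic. In (4), take $A=X_0$ and
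$$X_k(t)=d_kt+\sigma_kB_k(t),\qquad d_0=0,\quad\sigma_0\ge0,\qquad d_k,\sigma_k>0\quad(1\le k\le n).$$

### 3.1 Brownian lines: The variance curve

A *path* to $t$ is a vector $\mathbf t=(t_0\le\dots\le t_n=t)$. Its cost is
$$h(\mathbf t)=X_0(t_0)+\sum_{k=1}^nX_k(t_{k-1},t_k],$$
and $D_n(t)$ is the least cost.

Set $\tau_n(t)=t$, and let $\tau_{k-1}(t)$ be the smallest minimizer of $D_{k-1}-X_k$ on $(-\infty,\tau_k(t)]$. This defines an optimal path $\tau(t)$. At each station it goes back to the start of the current busy period.

For $t>0$, the points $\tau_{k-1}(t)$ and $\tau_{k-1}(0)$ minimize the same function over nested half-lines. By induction downwards in $k$,
$$\text{either}\quad\tau_{k-1}(t)=\tau_{k-1}(0)\quad\text{or}\quad\tau_{k-1}(t)>\tau_k(0). \tag{10}$$
Each $\tau_k$ is non-decreasing, and two such paths that agree at one index agree at all smaller indices. Define
$$\kappa(t)=\min\{k:\tau_k(t)\ne\tau_k(0)\},\qquad R_k=\sup\{t\ge0:\tau_{k-1}(t)=\tau_{k-1}(0)\}.$$
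Thus $\kappa(t)$ is the station at which the paths from $t$ and $0$ merge, with $0$ standing for the input. We have $R_1\ge\dots\ge R_n$, and $R_n$ is the residual busy period of the last station.

**Lemma 7.** *For each fixed $t$, almost surely the optimal path is unique and $\tau_0(t)<\dots<\tau_n(t)$. Further, $R_n>0$ almost surely, and $\mathbb ER_1<\infty$.*

**Proof.** The costs of two distinct paths to $t$ differ by a non-degenerate Gaussian variable. Uniqueness therefore follows from [13, Lemma 2.6].

Fix $k\ge1$ and consider the optimal path of the line with station $k$ deleted. Let $s$ be the time at which it passes the position of that station. Let $j<k$ be the index it uses just before $s$. Both $s$ and $j$ are independent of $B_k$.

If $\tau_{k-1}(t)=\tau_k(t)$, this path is also optimal in the full line. Transferring $(s-\varepsilon,s]$ from $j$ to $k$ then cannot lower the cost, so
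$$X_k(s-\varepsilon,s]\ge X_j(s-\varepsilon,s]\quad\text{for all small }\varepsilon>0. \tag{11}$$
Davis [5] proved that $\sup_r\liminf_{\varepsilon\downarrow0}B(r,r+\varepsilon]/\sqrt\varepsilon=1$ almost surely. Apply this to the time reversal of $B_j$. It gives a sequence $\varepsilon_i\downarrow0$, independent of $B_k$, along which $X_j(s-\varepsilon_i,s]/\sqrt{\varepsilon_i}$ is bounded below. By Blumenthal's zero-one law, $\liminf_iX_k(s-\varepsilon_i,s]/\sqrt{\varepsilon_i}=-\infty$. Hence (11) has probability zero.

It follows that $0$ does not minimize $D_{n-1}-X_n$ on $(-\infty,0]$, and continuity gives $R_n>0$.

Finally, let $\Xi(T)=2\sum_k\sigma_k\sup_{|s|\le T}|B_k(s)|$. Comparing $\tau(0)$ with the path $(0,\dots,0)$ gives
$$|\tau_0(0)|\min_{k\ge1}d_k\le\Xi(|\tau_0(0)|).$$
By Lemma 1, $\tau_0(0)$ and $Q(0)$ have all moments. By stationarity,
$$\mathbb P(R_1>t)\le\mathbb P(\tau_0(t)\le0)=\mathbb P(|\tau_0(0)|\ge t),$$
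so $\mathbb ER_1<\infty$. ∎

**Proposition 8.** *Let $\Delta(t)=D_n(0,t]$. If $f(t,x)$ is smooth and bounded, with bounded first and second derivatives, then*
$$\mathbb Ef(t,\Delta(t))=f(0,0)+\int_0^t\mathbb E\Big[\big(f_s+\tfrac12\sigma_{\kappa(s)}^2f_{xx}\big)(s,\Delta(s))\Big]\,ds. \tag{12}$$
*Consequently,*
$$v_n(t)=\sigma_0^2t+\sum_{k=1}^n(\sigma_k^2-\sigma_{k-1}^2)\,\mathbb E\min(R_k,t),\qquad\bar b_n=\sum_{k=1}^n(\sigma_k^2-\sigma_{k-1}^2)\,\mathbb ER_k. \tag{13}$$

**Proof.** *Step 1: a finite-dimensional model.* Replace each $B_k$ by the stationary process
$$B_k^N(t)=\sqrt{\frac2N}\sum_{j=1}^{N^2}\frac{\xi_{kj}\cos\omega_jt+\xi'_{kj}\sin\omega_jt}{\omega_j},\qquad\omega_j=\frac{2\pi j}N,$$
whose coefficients form a standard Gaussian vector $\xi$. Let $\gamma_N(t)=\operatorname{Var}B_k^N(0,t]$. Then
$$\psi_N(t):=\gamma_N'(t)=\frac2\pi\sum_{j=1}^{N^2}\frac{\sin(2\pi jt/N)}j.$$
This is a partial sum of the Fourier series of the sawtooth function. The functions $\psi_N$ are odd and uniformly bounded, and they converge to $\operatorname{sign}(t)$ locally uniformly away from $0$.

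In this model, $h(\mathbf t)$ is a shift-invariant drift term plus $\langle z(\mathbf t),\xi\rangle$, for a bounded vector $z(\mathbf t)$. A time shift rotates each pair of coefficients. So $z(\mathbf t+r)=e^{rJ}z(\mathbf t)$ for an antisymmetric matrix $J$, and
$$D_n(t;\xi)=D_n(0;e^{-tJ}\xi).$$
This function is Lipschitz in $\xi$. Almost everywhere,
$$\nabla D_n(t)=z(\tau(t)),\qquad\partial_tD_n(t)=\langle J\nabla D_n(t),\xi\rangle.$$

*Step 2: integration by parts.* For Lipschitz functions $F_1,F_2$ of $\xi$,
$$\mathbb E\big[F_2\,\langle J\nabla F_1,\xi\rangle\big]=\mathbb E\langle J\nabla F_1,\nabla F_2\rangle.$$
For smooth $F_1$ this holds because $J\nabla F_1$ has zero divergence. The general case follows by mollifying $F_1$.

Take $F_1=D_n(t)$ and $F_2=f_x(t,\Delta(t))$, and use $\langle Jz,z\rangle=0$. We obtain (12) for the finite-dimensional model, with $\sigma^2_{\kappa(s)}$ replaced by $\Psi_N(\tau(s),\tau(0))$, where
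$$\Psi_N(\mathbf t,\mathbf t')=-2\langle Jz(\mathbf t),z(\mathbf t')\rangle=-2\,\partial_r\operatorname{Cov}\big(h(\mathbf t+r),h(\mathbf t')\big)\big|_{r=0}.$$
The covariance of $B_k^N(s)$ and $B_k^N(s')$ is a constant minus $\gamma_N(s-s')/2$. Therefore
$$\begin{aligned}\Psi_N(\mathbf t,\mathbf t')=\sigma_0^2\psi_N(t_0-t_0')+\sum_{k=1}^n\sigma_k^2\big[&\psi_N(t_k-t_k')+\psi_N(t_{k-1}-t_{k-1}')\\&-\psi_N(t_k-t_{k-1}')-\psi_N(t_{k-1}-t_k')\big].\end{aligned} \tag{14}$$

*Step 3: convergence of the paths.* We have $\gamma_N(t)\to|t|$ and $\gamma_N(t)\le C|t|$. Hence $B_k^N-B_k^N(0)\Rightarrow B_k$ locally uniformly. The Sudakov–Fernique inequality gives
$$\mathbb E\sup_{|s|\le T}|B_k^N(0,s]|\le C\sqrt T.$$
Summing over dyadic $T$ extends the convergence to the space of continuous functions $b(s)=o(|s|)$ with norm $\sup_s|b(s)|/(1+|s|)$.

Realize this convergence almost surely, and fix $s>0$. The positive drifts keep the optimal paths bounded. By uniqueness, the paths $\tau^N(s)$ and $\tau^N(0)$ of the finite-dimensional model converge to $\tau(s)$ and $\tau(0)$. The output increments converge as well.

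*Step 4: the limit of (14).* Let $e_k=\mathbf 1\{\tau_k(s)\ne\tau_k(0)\}$, so that $e_n=1$. We claim that
$$\psi_N\big(\tau_k^N(s)-\tau_k^N(0)\big)\to e_k.$$
This is clear if $e_k=1$. If $e_k=0$, then $\tau_k(s)<\tau_{k+1}(0)$ by Lemma 7, and the same inequality holds for $\tau^N$ when $N$ is large. Property (10) also holds in the finite-dimensional model, so it forces $\tau_k^N(s)=\tau_k^N(0)$. Since $\psi_N(0)=0$, the claim follows.

Lemma 7 and (10) also give
$$\psi_N\big(\tau_k^N(s)-\tau_{k-1}^N(0)\big)\to1,\qquad\psi_N\big(\tau_{k-1}^N(s)-\tau_k^N(0)\big)\to2e_{k-1}-1.$$
Thus (14) converges to
$$\sigma_0^2e_0+\sum_{k=1}^n\sigma_k^2(e_k-e_{k-1})=\sigma^2_{\kappa(s)},$$
and bounded convergence proves (12).

Truncating $f=x^2$ and using $\mathbb E\Delta(t)=0$ gives $v_n(t)=\int_0^t\mathbb E\sigma^2_{\kappa(s)}\,ds$. For $s\ne R_k$, we have $\kappa(s)\ge k$ exactly when $s<R_k$. This proves (13). ∎

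Formula (13) has some immediate consequences.

* The slope of the variance curve is a weighted average of $\sigma_0^2,\dots,\sigma_n^2$. For $n=1$ this is the form found in [23].
* The curve is concave if $\sigma_0\le\dots\le\sigma_n$, and convex if the order is reversed.
* In the standard Brownian line, $\bar b_n=(1-\sigma^2)\,\mathbb ER_1$.

### 3.2 Brownian lines: The sign of the limiting constant

**Proposition 9.** *We have $\beta(\sigma)>0$ for $0\le\sigma<1$, $\beta(1)=0$, and $\beta(\sigma)<0$ for $\sigma>1$.*

**Proof.** Work in the standard Brownian line. By Proposition 4 and the last observation, it suffices to show that $\liminf_n|\bar b_n|/n^{2/3}>0$ when $\sigma\ne1$. We compare with inputs for which Burke's theorem holds, following [2].

Replacing two paths by their coordinatewise minimum and maximum preserves their total cost. Hence, for $s\le s'\le0\le t$,
$$S(s,0)+S(s',t)\le S(s,t)+S(s',0).$$
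Consider two inputs to the same servers, with outputs $D,D'$ and optimal paths $\tau,\tau'$. If $s:=\tau_0'(t)\le s':=\tau_0(0)$, then
$$D'(0,t]\ge S(s,t)-S(s,0)\ge S(s',t)-S(s',0)\ge D(0,t]. \tag{15}$$

Fix $r\ge2$, and put $\varepsilon=rn^{-1/3}$ and $t=L/r^4$. For large $n$, feed the same servers with unit variance Brownian inputs of drift $\pm\varepsilon$. By the Brownian Burke theorem [17], the output increments $\Delta^\pm(t)$ are normal with mean $\pm\varepsilon t$ and variance $t$.

By (8), $(\tau_0(0)+n)/L$ is bounded in $L^1$. By Brownian scaling, $\tau_0^\pm(0)$ has the law of $(1\mp\varepsilon)^{-2}$ times the value of $\tau_0(0)$ for $\sigma=1$. Also,
$$n(1\mp\varepsilon)^{-2}=n\pm rL+o(L).$$
So for large $n$, the $L^1$ norm of $(\tau_0^\pm(0)+n)/L\pm r$ is bounded by a constant independent of $r$. Since $t\le L$, stationarity and Markov's inequality show that
$$\tau_0^+(t)\le\tau_0(0)\quad\text{and}\quad\tau_0(t)\le\tau_0^-(0)$$
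with probability at least $1-C/r$. On this event, (15) gives $\Delta^-(t)\le\Delta(t)\le\Delta^+(t)$.

Since $\varepsilon\sqrt t=\sqrt2/r$, the distribution function of $\Delta(t)/\sqrt t$ is within $C/r$ of the standard normal one. Let $\eta=|e^{-\sigma^2/2}-e^{-1/2}|>0$. We can then fix $r$ so that, for all large $n$,
$$\big|\mathbb E\cos(\Delta(t)/\sqrt t)-e^{-1/2}\big|\le\eta/2.$$

Now apply (12) on $[0,t]$ to $f(s,x)=e^{\sigma^2(s-t)/(2t)}\cos(x/\sqrt t)$. The integrand vanishes when $\kappa(s)=0$, so
$$\big|\mathbb E\cos(\Delta(t)/\sqrt t)-e^{-\sigma^2/2}\big|\le\frac{|1-\sigma^2|\,\mathbb ER_1}{2t}=\frac{|\bar b_n|}{2t}.$$
The last two displays give $|\bar b_n|\ge\eta t=2\eta r^{-4}n^{2/3}$. ∎

We add two remarks.

* The variable $2^{2/3}M_0$ has the GOE Tracy–Widom law [12]. So $\beta(0)$ is $2^{-1/3}$ times the variance of that law, or about $1.276$.
* In the standard Brownian line, (13) gives $|v_n(t)-\sigma^2t|\le|\bar b_n|$. The input variability is therefore recovered over windows much longer than $n^{2/3}$. The proof above shows that, over a small multiple of $n^{2/3}$, the output increment is nearly normal with the variance rate of the servers. This gives a time scale, in the Brownian model, for the phenomenon observed in [21].

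### 3.3 General lines: Heavy traffic

**Proposition 10.** *Consider $n$ first-come-first-served stations in series, with Poisson input of rate $\rho<1$. Let all service times be independent. Let those at station $k$ have a fixed law with mean $1$, variance $c_k^2>0$ and all moments finite. Then the stationary output satisfies $v_n(t)=\rho t+\bar b_n+o(1)$, and*
$$\lim_{\rho\uparrow1}(1-\rho)^2\,\bar b_n=\sum_{k=1}^n(c_k^2-c_{k-1}^2)\,\mathbb ER_k.$$
*Here $c_0=1$, and the $R_k$ belong to the Brownian line with $\sigma_k=c_k$ and $d_1=\dots=d_n=1$.*

**Proof.** Put $\delta=1-\rho$. We apply Lemma 2 with $u=q=0$, $H=\delta^{-1}$ and $L=\delta^{-2}$, so that $M=\delta Q(0)$. Let $M^T$ be $\delta$ times the content at time $0$ when all customers arriving before $-TL$ are deleted. Then $0\le M^T\le M$. Condition (ii) holds by independence, and the bound on $W$ is standard. The constants below are uniform for $\rho$ bounded away from zero.

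The sojourn time of a typical customer is
$$V=\max_{j\ge0}(\Gamma_j-\zeta_j).$$
Here $\zeta_j$ is the time back to the $j$th preceding arrival. The variable $\Gamma_j$ is the largest sum of service times along a monotone lattice path from that customer at station $1$ to the typical customer at station $n$. Each such path contains $j+n$ service times.

Let $P_{k,i}$ be the centred sum of the last $i$ service times at station $k$, ending with that of the typical customer. Put
$$\Xi(T)=\delta\max_{j\le TL}|\zeta_j-j/\rho|+2\delta\sum_{k=1}^n\max_{i\le TL+1}|P_{k,i}|.$$
The maximal inequality for sums gives $\|\Xi(T)\|_p\le C_p\sqrt T$ for $T\ge1$. Since $1/\rho-1\ge\delta$,
$$\delta(\Gamma_j-\zeta_j)\le n+\Xi(\delta^2j)-\delta^2j.$$
If $j^*$ is a maximizer, it follows that
$$\delta V+\tfrac12\delta^2j^*\le n+\sup_T\{\Xi(T)-T/2\},\qquad\delta^2\zeta_{j^*}\le\delta^2j^*/\rho+\Xi(\delta^2j^*).$$
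By Lemma 1, $\delta V$ and $\delta^2\zeta_{j^*}$ are bounded in every $L^p$. By the distributional form of Little's law [9], $Q(0)$ is mixed Poisson with random mean $\rho V$. Hence $M$ is also bounded in every $L^p$.

Deleting the early customers does not change a departure time if the maximizing path starts with a customer who is kept. Campbell's formula therefore gives
$$\mathbb E(M-M^T)\le\delta\,\mathbb E\big[V\,\mathbf 1\{V+\zeta_{j^*}>TL\}\big]\le C_pT^{-p}$$
for every $p$. Interpolating with the $L^4$ bound proves condition (i). So the asymptote exists, and $\delta^2\bar b_n=I(\infty)$.

For fixed $T$, the heavy traffic limit theorem for open networks applies on $[-TL,0]$; see [20] and [22, Chapter 14]. It shows that $M^T$ converges, jointly with $W$, to the content at time $0$ of the stated Brownian line started empty at $-T$. As $T\to\infty$, that content increases to the stationary one. By Lemma 2 and (5), $\delta^2\bar b_n$ converges to the y-intercept of the Brownian line, which is given by (13). ∎

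Two special cases are worth recording.

* For $n=1$, $\mathbb ER_1=\mathbb EQ(0)=(1+c_1^2)/2$ in the Brownian line. The limit is $(c_1^4-1)/2$, in agreement with [10].
* If $c_1=\dots=c_n=c$, the limit is $(c^2-1)\,\mathbb ER_1$. So the heavy traffic sign rule of [10] holds for lines of every length. By Brownian scaling and Proposition 4,
$$\lim_{n\to\infty}\ \lim_{\rho\uparrow1}\ \frac{(1-\rho)^2\,\bar b_n}{n^{2/3}}=c^4\,\beta(1/c).$$

## 4 Conclusion

A long line of exponential servers makes a MAP look Poisson over any fixed window, but it cannot change the asymptotic variance rate. When $\sigma\ne1$, the y-intercept absorbs the difference. It diverges like $n^{2/3}$, with a constant that depends only on $\rho$ and $\sigma$.

Three questions remain open. The first is the true order of $\bar b_n$ when $\sigma=1$: Propositions 4 and 6 give only upper bounds there, and we do not claim that these are sharp. The second is whether $\beta(\sigma)$ has a closed form away from $\sigma=0$ and $\sigma=1$. The third is whether the $n^{2/3}$ law holds for general service times at a fixed load. We have obtained it for such lines only after taking the heavy traffic limit.
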